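\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\rank}{rank}
\newcommand{\G}{\mathcal{G}}

\title{The Cost of Cycles in TD Error Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized actor-critic learning with TD error aggregation, every agent must recover the exact sum of the team's TD errors after a fixed delay $K$. The existing protocols broadcast $KN$ numbers per step on a general graph with $N$ agents, and $K$ numbers on a tree with reliable links. We study how this cost grows when cycles are added. The graph is fixed, undirected and known in advance, a transmission takes one step, and no link drops $P$ packets in a row. Our lower bounds hold for all deterministic broadcast protocols with continuous encoders. For fixed treewidth $w$, summing over $k$-hop neighborhoods with delay $Pk$ costs $\Theta(Pk^w)$ numbers per packet in the worst case. On graphs of diameter at most $D$ that become acyclic when a fixed number $f$ of agents is removed, the team sum with delay $K=PD$ has worst-case cost $\Theta(PD^f)$. On a class of graphs closed under subgraphs, the cost of this team sum is bounded in terms of $P$ and $D$ alone if and only if the class is nowhere dense. Every other such class contains graphs of bounded diameter that need $\Omega(KN/\log^2N)$ numbers per packet.
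\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning, agents with private rewards try to improve a common objective. When training is decentralized, each agent needs information about the rest of the team and can obtain it only from its neighbors. The amount of data that this requires limits the size of the networks that can be trained.

Figura, Lin, Liu and Gupta \cite{figura} proposed an actor-critic method in which the agents share only their temporal difference (TD) errors. Each actor is updated with the exact team-average TD error from $K$ steps earlier, where $K$ bounds the latency of the network. They give two protocols for delivering this average. The flooding protocol works on any graph and broadcasts $KN$ numbers per step, where $N$ is the number of agents. The tree protocol needs an acyclic graph with reliable links and broadcasts $K$ numbers, however large the team is. Its analysis shows that it also computes sums over $k$-hop neighborhoods, the type of aggregate used in scalable actor-critic methods \cite{qu}. We ask how far beyond trees the cost can remain independent of $N$, and how it then depends on the delay.

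\subsection{Related work}
Table~\ref{table:1} compares our bounds with those of \cite{figura}. The closest line of work in control is minimum-time consensus on a known graph of diameter $D$. Georgopoulos \cite{georgopoulos} showed that $D$ linear iterations with scalar states suffice on a tree, and conjectured the same for all graphs. Hendrickx, Jungers, Olshevsky and Vankeerberghen \cite{hendrickx} refuted the conjecture with a graph in which two relays are forced to count one input twice. Their example excludes scalar states but does not quantify the dimension needed. The restriction to broadcasts matters: if an agent may send different data to different neighbors, one scalar per link and round suffices at diameter two \cite{faber}. We count real numbers under a regularity condition, as Abelson did \cite{abelson}. Our basic lower bound is a cut-set argument \cite{appuswamy} that takes the deadline into account.

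We also use several ideas from structural graph theory. Grouping vertices by their distances to a separator is a standard device for bounded treewidth \cite{husfeldt}. So is encoding vectors by distances to a few hubs in order to build hard instances \cite{abboud}. Assigning a pair of vertices to the highest vertex that joins them underlies the theory of weak coloring numbers \cite{gkrss}. For nowhere dense classes \cite{nesetril}, we use the splitter game of Grohe, Kreutzer and Siebertz \cite{gks}. A result of Fabia\'nski, Pilipczuk, Siebertz and Toru\'nczyk \cite{fabianski}, proved with this game, implies that a bounded-diameter graph from such a class has a bounded set of vertices meeting a short path between every pair. The positive half of our Theorem~\ref{thm:dichotomy} can also be derived from that result.

\begin{table}[t]
\centering
\caption{Worst-case packet dimension. Our bounds use the model of Section~\ref{sec:background}, with $w$, $f$ and the class fixed. The delay is $K=Pk$ for $k$-hop sums and $K=PD$ for the team sum.}
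\label{table:1}
\begin{tabular}{llll}
\toprule
Graphs & Sum & Dimension & Reference\\
\midrule
arbitrary & team & at most $KN$ & \cite{figura}\\
trees, no dropouts & $k$-hop or team & at most $K$ & \cite{figura}\\
\midrule
treewidth $w$ & $k$-hop & $\Theta(Pk^w)$ & Theorem~\ref{thm:tw}\\
feedback vertex number $f$ & team & $\Theta(PD^f)$ & Theorem~\ref{thm:fvs}\\
nowhere dense class & team & independent of $N$ & Theorem~\ref{thm:dichotomy}\\
other subgraph-closed class & team & $\Omega(KN/\log^2N)$ & Theorem~\ref{thm:dichotomy}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution}
We consider exact aggregation by broadcast on a fixed, known, undirected graph in which no link drops $P$ consecutive packets. Our protocols are linear. Our lower bounds allow any deterministic continuous encoders, including those that mix TD errors from different time steps. We obtain three results.

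First, we give a protocol for $k$-hop sums on graphs of treewidth $w$ whose packets have dimension $O(Pk^w)$ for fixed $w$, and we construct graphs on which this order is necessary. The main difficulty is that one agent may have to relay traffic between many separators. We bound this traffic with a weighted form of the skew set-pair inequality of Frankl \cite{frankl}.

Second, we determine the cost of the team sum on graphs that become acyclic after $f$ agents are removed. Each of these agents multiplies the worst-case cost by a factor of order $D$. If $s<D$ extra hops of delay are allowed, the factor has order $D/(s+1)$. In particular, a cost linear in $K$ is attainable for $f=1$ and is impossible in general for $f=2$.

Third, we characterize the subgraph-closed classes on which the cost of the team sum is independent of $N$. They are the nowhere dense classes, which include the planar graphs. Every other subgraph-closed class contains graphs on which flooding is optimal up to a factor $O(\log^2N)$.

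For the team sum on graphs of treewidth $w$, our bounds are $\Omega(PD^{w-1})$ and $O(PD^w)$. We do not close this gap.

\section{Background}\label{sec:background}
In this section, we specify the network, the admissible protocols and the cost that we minimize.

\subsection{Communication model}
The agents are the vertices of a fixed, connected, undirected graph $\G=(\mathcal N,\mathcal E)$ with $N\geq2$ vertices. We write $d(i,j)$ for the distance in $\G$. At each time $t=0,1,\dots$, agent $i$ computes its TD error $\delta_t^i$ and then broadcasts a packet in $\mathbb R^q$.

\begin{assumption}\label{as:links}
A packet broadcast at time $t$ either reaches a given neighbor at time $t+1$ or is dropped on that link. No link drops $P$ consecutive packets in the same direction, where $P\geq1$.
\end{assumption}

This is the case $T_1=P-1$, $T_2=1$ of the channel model in \cite{figura}. The links are reliable when $P=1$.

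\begin{assumption}\label{as:protocol}
The protocol is deterministic and may be designed with full knowledge of $\G$ and $P$. An agent's packets and outputs are functions of the time, its own TD errors so far, and the packets it has received, together with their senders and arrival times. Packets depend continuously on the real-valued arguments.
\end{assumption}

Continuity prevents an agent from storing a whole vector in the digits of one number. We place no limit on memory or computation.

\subsection{Objective}
We fix an integer $k\geq1$ and put $K=Pk$. For every $t\geq0$, agent $j$ must output at time $t+K$ the \emph{$k$-hop sum}
\begin{equation}\label{eq:objective}
\sum_{i:\,d(i,j)\leq k}\delta_t^i .
\end{equation}
The output must be exact for every admissible pattern of dropouts and all TD errors in $[-1,1]$. Any finite sequence of such values can occur in training. Indeed, for a tabular critic initialized at zero, the TD errors equal the rewards until a local state repeats.

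We let $\mu(\G,k)$ denote the smallest packet dimension $q$ for which this objective can be met. If $k$ is at least the diameter, then \eqref{eq:objective} is the \emph{team sum}. Dividing it by $N$ gives the signal used in \cite{figura}, so the resulting actor and critic updates are the same as under flooding with delay $K$.

\section{Methodology}
In this section, we construct the protocols behind our upper bounds. It suffices to design them for a single set of inputs $(\delta^i)_{i\in\mathcal N}$ and reliable links.

A \emph{schedule} of length $k$ runs over rounds $0,\dots,k$. Agent $i$ knows $\delta^i$ in round $0$. In a round $r<k$, an agent may broadcast prescribed linear combinations of the scalars it knows, and its neighbors know them in round $r+1$. The \emph{load} of the schedule is the largest total number of scalars broadcast by one agent.

\begin{lemma}\label{lem:pipeline}
If a schedule of length $k$ and load $c$ gives every agent its $k$-hop sum, then $\mu(\G,k)\leq Pc$.
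\end{lemma}
\begin{proof}
Start a copy of the schedule at every time $t$. A scalar that this copy broadcasts in round $r$ is included in the $P$ packets sent at times $t+rP,\dots,t+(r+1)P-1$. Every neighbor receives it by time $t+(r+1)P$, so the copy finishes by time $t+K$. At any time, each scalar of the schedule is being sent by at most $P$ copies.
\end{proof}

\subsection{Aggregation on graphs of bounded treewidth}
Let $\G$ have treewidth at most $w\geq1$. Then $\G$ has an \emph{elimination tree} of width at most $w$, obtained from a chordal completion with cliques of size at most $w+1$ (see \cite{liu}). This is a rooted tree on $\mathcal N$ in which every edge of $\G$ joins a vertex to one of its ancestors. Its own edges need not belong to $\G$. We let $C_h$ consist of $h$ and its descendants, and we let $B_h$ be the set of vertices outside $C_h$ that have a neighbor in $C_h$. The vertices of $B_h$ are proper ancestors of $h$, and the width condition is $|B_h|\leq w$. We use two immediate consequences.
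\begin{itemize}
\item[(E1)] Every nonempty connected set of vertices has a \emph{top}, a member that is an ancestor of all the others. The top is $h$ if and only if the set contains $h$ and misses $B_h$.
\item[(E2)] If $i\in C_g$ and $z\notin C_g$, then $d(i,z)=\min_{e\in B_g}\big(d(i,e)+d(e,z)\big)$.
\end{itemize}

Our plan is to deliver $\delta^i$ to agent $j$ through the top of the set
\[
\Omega(i,j)=\{z:\ d(i,z)+d(z,j)\leq k\}.
\]
Whether this top is $h$ can be decided from the distances of $i$ and $j$ to $B_h\cup\{h\}$. Agents with the same distances can therefore be treated together.

Let $\Gamma(i,h)$ be the set of vertices that lie on some shortest path from $i$ to $h$. We define
\[
W_h=\{i:\ d(i,h)\leq k,\ \Gamma(i,h)\subseteq C_h\},\qquad
p_h(i)=\big(d(i,z)\big)_{z\in B_h\cup\{h\}} .
\]
We call $p_h(i)$ the \emph{profile} of $i$ at $h$, and we put $\mathcal A_h=\{p_h(i):i\in W_h\}$. For $a,b\in\mathcal A_h$, we write $a\sim b$ if $a_h+b_h\leq k$ and $a_z+b_z>k$ for all $z\in B_h$.

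A \emph{channel} is a triple $(g,u,a)$ with $u\in B_g$ and $a\in\mathcal A_g$ such that
\begin{equation}\label{eq:channel}
a_u=a_g+d(g,u)\leq k,\qquad a_u<a_z+d(z,u)\quad\text{for all }z\in B_g\setminus\{u\}.
\end{equation}
By (E2), all agents of $W_g$ with profile $a$ at $g$ have the same profile at $u$. We denote it by $a^{\to u}$.

\begin{lemma}\label{lem:channel}
Let $i\neq u$. Then $i\in W_u$ if and only if there is a vertex $g$ such that $i\in W_g$ and $(g,u,p_g(i))$ is a channel. This vertex is unique and is the top of $\Gamma(i,u)\setminus\{u\}$.
\end{lemma}
\begin{proof}
The set $A=\Gamma(i,u)\setminus\{u\}$ is connected, since it contains a shortest path from $i$ to each of its vertices. For $u\in B_g$ and $a=p_g(i)$, condition \eqref{eq:channel} says that $d(i,u)\leq k$, that $g\in A$, and that $A$ misses $B_g$. By (E1), the last two statements mean that $g$ is the top of $A$. This proves uniqueness. It also gives $\Gamma(i,u)\subseteq C_g\cup\{u\}\subseteq C_u$, so $i\in W_u$.

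Conversely, let $i\in W_u$ and let $g$ be the top of $A$. Then $g$ is a proper descendant of $u$. Since $u$ has a neighbor in $A\subseteq C_g$, we have $u\in B_g$. Since $\Gamma(i,g)\subseteq A$ and $d(i,g)<k$, we have $i\in W_g$. Condition \eqref{eq:channel} holds by the first paragraph.
\end{proof}

To route the channels, we fix one shortest path $\pi(g,u)$ between every two vertices, breaking ties by a small generic perturbation of the edge lengths. Subpaths of chosen paths are then chosen paths, and the chosen paths from any one vertex form a spanning tree. In Algorithm~\ref{alg:tw}, a channel $(g,u,a)$ carries a scalar $U_g(a)$ from $g$ to $u$ along $\pi(g,u)$, and a scalar $R_u(a^{\to u})$ in the opposite direction. The interior vertices of the path are its \emph{relays}.

\begin{algorithm}[h]
\caption{Schedule for $k$-hop sums on a graph of bounded treewidth}\label{alg:tw}
\For{$r=0,\dots,k$ and every agent $h$ in parallel}{
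 \For{$b\in\mathcal A_h$ with $b_h=r$}{
  \textbf{Compute} $\displaystyle U_h(b)\leftarrow \mathbf 1[r=0]\,\delta^h+\sum_{\text{channels }(g,h,a):\ a^{\to h}=b}U_g(a)$
 }
 \For{$b\in\mathcal A_h$ with $b_h=k-r$}{
  \textbf{Compute} $\displaystyle R_h(b)\leftarrow\sum_{a\in\mathcal A_h:\ a\sim b}U_h(a)+\sum_{\text{channels }(h,u,b)}R_u(b^{\to u})$
 }
 \If{$r<k$}{
  \textbf{Broadcast} the values just computed and the values just received as a relay
 }
}
\textbf{Output} $R_j(p_j(j))$ at every agent $j$
\end{algorithm}

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:tw} is a schedule of length $k$ that gives every agent its $k$-hop sum.
\end{lemma}
\begin{proof}
On a channel $(g,u,a)$, the value $U_g(a)$ leaves in round $a_g$ and arrives in round $a_g+d(g,u)=a_u$. The value $R_u(a^{\to u})$ leaves in round $k-a_u$ and arrives in round $k-a_g$. Moreover, $a\sim b$ at $h$ implies $a_h\leq k-b_h$. Every value is thus available when it is used.

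By Lemma~\ref{lem:channel} and induction up the elimination tree, $U_h(b)$ is the sum of $\delta^i$ over all $i\in W_h$ with $p_h(i)=b$. Now fix $j$. By the same lemma, every $h\neq j$ with $j\in W_h$ is reached by exactly one channel of the form $(g,h,p_g(j))$ with $j\in W_g$. Since $g$ is a proper descendant of $h$, these channels form a tree rooted at $j$. Expanding the recursion along this tree gives
\[
R_j(p_j(j))=\sum_{h:\ j\in W_h}\ \ \sum_{i\in W_h:\ p_h(i)\sim p_h(j)}\delta^i .
\]
The relation $p_h(i)\sim p_h(j)$ says that $\Omega(i,j)$ contains $h$ and misses $B_h$. If $d(i,j)>k$, this set is empty and $\delta^i$ does not appear. Otherwise it is nonempty and contains $\Gamma(i,z)\cup\Gamma(j,z)$ for each of its vertices $z$, so it is connected. By (E1), the relation can hold only at its top $h$. For this $h$ we have $\Gamma(i,h)\cup\Gamma(j,h)\subseteq C_h$, and hence $i,j\in W_h$. Thus $\delta^i$ appears exactly once.
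\end{proof}

\subsection{A recursion for the team sum}
For the team sum, we can use the fact that every agent is within reach of every other agent. We fix integers $D\geq1$ and $s\geq0$. A \emph{task} in a graph $H$, which need not be connected, is a pair of vertex sets $(X,Y)$ with $d_H(i,j)\leq D$ for all $i\in X$ and $j\in Y$. A schedule of length $D+s$ on $H$ solves the task if every agent in $Y$ learns $\sum_{i\in X}\delta^i$. We let $c(H)$ be the least load that suffices for every task in $H$. For the empty graph, $c(H)=0$.

\begin{lemma}\label{lem:tasks}
Let $\beta=\lfloor D/(s+1)\rfloor+2$, and let $H$ be a nonempty graph.
\begin{enumerate}
\item[(i)] If $H$ is a forest, then $c(H)\leq2$.
\item[(ii)] For every vertex $v$, we have $c(H)+4\leq\beta\,\big(c(H-v)+4\big)$.
\item[(iii)] We have $c(H)\leq\max_u c(H_u)$, where $H_u$ is induced by the vertices within distance $2D$ of $u$.
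\end{enumerate}
\end{lemma}

Part (i) is the gather-and-distribute scheme for trees \cite{georgopoulos}. In part (ii), agent $v$ serves the pairs that it can reach in time, and the remaining pairs split into at most $\beta$ tasks that avoid $v$. The proof is in Appendix~\ref{app:tasks}.

\section{Communication analysis}
In this section, we state our main results. Assumptions~\ref{as:links} and~\ref{as:protocol} are in force throughout, and the proofs are in Appendix~\ref{app:proofs}. All our lower bounds come from the following lemma, in which a walk is \emph{short} if it has at most $k$ edges.

\begin{lemma}\label{lem:rank}
Let $S,I\subseteq\mathcal N$ and $J\subseteq\mathcal N\setminus S$ be nonempty. Suppose that no pair $(i,j)\in I\times J$ is joined both by a short walk that meets $S$ and by a short walk that avoids $S$. Let $M_{ji}=1$ if some short walk from $i$ to $j$ meets $S$, and let $M_{ji}=0$ otherwise. Then
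\[
\mu(\G,k)\geq P\,\frac{\rank M}{|S|}.
\]
\end{lemma}

Taking $S=I=\{v\}$ and letting $J$ consist of one neighbor of $v$, we get $\mu(\G,k)\geq P$ for every graph. The proof also gives a discrete version that needs no continuity. If the TD errors range over a set of $2^b$ values that contains zero, then fixed-length packets need at least $bP\rank M/|S|$ bits.

Our first theorem shows that, for fixed $w$, Algorithm~\ref{alg:tw} has optimal worst-case order.

\begin{theorem}\label{thm:tw}
For all $w,k\geq1$,
\[
P\Big(\frac{k}{16}\Big)^{w}\ \leq\ \max_{\G}\ \mu(\G,k)\ \leq\ 6w^2P\,(3k)^w ,
\]
where the maximum is over connected graphs of treewidth at most $w$, with any number of agents. The lower bound is met by a graph that becomes acyclic when at most $w-1$ vertices are removed.
\end{theorem}

The \emph{feedback vertex number} of a graph is the least number of vertices whose removal leaves a forest. The next theorem determines the cost of the team sum in terms of this number, and also the saving from $s$ extra hops of delay.

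\begin{theorem}\label{thm:fvs}
For all $f\geq0$ and $0\leq s<D$,
\[
P\Big(\frac{D}{102\,(s+1)}\Big)^{f}\ \leq\ \max_{\G}\ \mu(\G,D+s)\ \leq\ 6P\Big(\frac{3D}{s+1}\Big)^{f},
\]
where the maximum is over graphs of diameter at most $D$ and feedback vertex number at most $f$.
\end{theorem}

A graph with feedback vertex number $f$ has treewidth at most $f+1$. For fixed $f$, the worst-case cost is therefore $\Theta(Pk^{f+1})$ for $k$-hop sums, and it falls to $\Theta(Pk^f)$ when the diameter is at most $k$. Taking $f=w-1$ gives the lower bound $\Omega(PD^{w-1})$ for the team sum at treewidth $w$.

It remains to find where independence of $N$ ends. The \emph{$\lambda$-subdivision} of a graph replaces every edge by a path of length $\lambda$. A class closed under subgraphs is \emph{nowhere dense} if, for every $\lambda\geq1$, it omits the $\lambda$-subdivision of some graph. For such classes this is equivalent to the usual definition \cite{nesetril}. Planar graphs, graphs of bounded degree and graphs that exclude a fixed minor all form nowhere dense classes.

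\begin{theorem}\label{thm:dichotomy}
Let $\mathcal C$ be a class of graphs closed under taking subgraphs.
\begin{enumerate}
\item[(i)] If $\mathcal C$ is nowhere dense, there is a function $F$ such that $\mu(\G,D)\leq P\,F(D)$ for all $P$, all $D$ and every $\G\in\mathcal C$ of diameter at most $D$.
\item[(ii)] Otherwise, there are constants $D$ and $\varepsilon>0$, and arbitrarily large graphs $\G\in\mathcal C$ of diameter at most $D$, such that $\mu(\G,D)\geq\varepsilon KN/\log^2N$ for all $P$, where $K=PD$.
\end{enumerate}
\end{theorem}

\section{Examples}
In this section, we compute the cost exactly on the simplest graphs. The dimension $K$ of the tree protocol in \cite{figura} is optimal for $k$-hop sums. It is larger than necessary for the team sum on a tree, but a single cycle can make it necessary again.

\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}
\item[(i)] On the path with $2k$ agents and on the ring with $2k+1$ agents, $\mu(\G,k)=K$.
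\item[(ii)] For $D\geq3$, the maximum of $\mu(\G,D)$ over trees of diameter $D$ is $2P$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) As in the tree protocol, agent $v$ broadcasts $\sigma_r^v=\sum_{i:\,d(i,v)=r}\delta^i$ in round $r<k$. On both graphs,
\[
\sigma_{r+1}^v=\sum_{u:\ d(u,v)=1}\sigma_r^u-\kappa_r\,\sigma_{r-1}^v\qquad(0\leq r<k),
\]
where the last term is absent for $r=0$, $\kappa_1=\deg v$, and $\kappa_r=\deg v-1$ for $r\geq2$. This schedule has load $k$, so $\mu(\G,k)\leq K$.

For the lower bound, label $2k$ consecutive agents $1-k,\dots,k$. Take $S=\{0\}$, $I=\{1-k,\dots,0\}$ and $J=\{1,\dots,k\}$. A short walk from $i$ to $j$ through $0$ exists exactly when $j-i\leq k$. A walk that avoids $0$ exists only on the ring, where it has length at least $2k+1-(j-i)$. Lemma~\ref{lem:rank} therefore applies, and $M$ is triangular of rank $k$.

(ii) The upper bound follows from Lemmas~\ref{lem:pipeline} and~\ref{lem:tasks}(i). For the lower bound, take a path of length $D-1$ from $y$ to $v$ and attach two leaves $z,z'$ to $v$. Let $S=\{v\}$, $I=\{z,y\}$ and $J=\{y,z'\}$. Since $2(D-1)>D$, no short walk from $y$ to itself meets $v$. The other three pairs are within distance $D$ and are separated by $v$. Hence $M$ has rank two.
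\end{proof}

\section{Conclusion and future work}
For exact broadcast aggregation on a known graph, we found the worst-case order of the packet dimension for $k$-hop sums at each treewidth, and for the team sum at each feedback vertex number. We also identified the subgraph-closed classes on which the cost of the team sum is bounded independently of the number of agents. The exact exponent for the team sum at treewidth $w\geq2$ remains open, as does the growth with $D$ on planar graphs. Our schedules are computed from the whole graph, and it would be useful to construct them by local means. Our lower bounds do not cover methods that replace the exact sum by a sampled or approximate one.

\appendix

\section{Combinatorial Tools}
In this part, we prove the inequality that controls the relays of Algorithm~\ref{alg:tw} and state the result that we need on nowhere dense classes.

\subsection{A weighted set-pair inequality}
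Under the intersection conditions below, the skew set-pair inequality \cite{frankl} gives $n=O(k^r)$ for fixed $r$. We show that, for subtrees with a common root, the same order holds when each pair is weighted by a product of distances.

\begin{lemma}\label{lem:setpair}
Let $k\geq1$ and $r\geq0$, and let $\mathcal T$ be a tree rooted at $v$. Let $\pi_1,\dots,\pi_n$ be subtrees that contain $v$ and have at most $k$ edges each. Let $Z_1,\dots,Z_n$ be sets of at most $r$ vertices each, such that $Z_m\cap\pi_m=\emptyset$ for all $m$ and $Z_m\cap\pi_{m'}\neq\emptyset$ for all $m<m'$. Put $\omega_m(z)=\min\{k,d_{\mathcal T}(z,\pi_m)\}$. Then
\[
\sum_{m=1}^n\ \prod_{z\in Z_m}\omega_m(z)\leq(r+1)k^r .
\]
\end{lemma}
\begin{proof}
We use induction on $r$. If $r=0$, then $n\leq1$ and the sum is at most one.

Let $r\geq1$ and $n\geq1$. The term with $m=n$ is at most $k^r$. For each $m<n$, choose $z_m\in Z_m\cap\pi_n$. For each of the at most $k$ vertices $y\in\pi_n\setminus\{v\}$, define
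\[
\mathcal F_y=\{m<n:\ y\notin\pi_m\text{ and }y\text{ lies on the path in }\mathcal T\text{ from }v\text{ to }z_m\}.
\]
The path from $v$ to $z_m$ is contained in $\pi_n$, and exactly $d_{\mathcal T}(z_m,\pi_m)$ of its vertices lie outside $\pi_m$. Hence $m$ belongs to at least $\omega_m(z_m)$ of the sets $\mathcal F_y$, and
\[
\sum_{m<n}\ \prod_{z\in Z_m}\omega_m(z)\leq\sum_{y\in\pi_n\setminus\{v\}}\ \sum_{m\in\mathcal F_y}\ \prod_{z\in Z_m\setminus\{z_m\}}\omega_m(z).
\]
If $m,m'\in\mathcal F_y$, then $\pi_{m'}$ contains $v$ but not $y$, so it does not contain $z_m$. The pairs $(\pi_m,Z_m\setminus\{z_m\})$ with $m\in\mathcal F_y$ therefore satisfy the hypotheses with $r-1$. Each inner sum is at most $rk^{r-1}$, and the whole sum is at most $k^r+k\cdot rk^{r-1}$.
\end{proof}

\subsection{The splitter game}
The $(\ell,m,r)$-splitter game starts from a given graph. In each round, Connector picks a vertex $u$ of the current graph. The graph is replaced by its subgraph induced on the vertices within distance $r$ of $u$, and Splitter then deletes at most $m$ vertices. Splitter wins if the graph is empty after at most $\ell$ rounds.

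\begin{theorem}[{\cite[Theorem 4.2]{gks}}]\label{thm:splitter}
If $\mathcal C$ is nowhere dense, then for every $r\geq1$ there are $\ell$ and $m$ such that Splitter has a winning strategy in the $(\ell,m,r)$-splitter game on every graph in $\mathcal C$.
\end{theorem}

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:rank}}
After shrinking $I$, we may assume that the columns of $M$ are independent, so $|I|=\rank M$. Consider a correct protocol of dimension $q$. We deliver all packets sent at multiples of $P$ and drop all others. A chain of $\ell\geq1$ delivered packets, each sent by the recipient of the previous one, then takes at least $(\ell-1)P+1$ steps. Any such chain within the time interval $[t,t+K]$ therefore follows a short walk.

Fix $n\geq1$ and let all inputs vanish except $\delta_t^i$ with $i\in I$ and $t<n$. The \emph{transcript} of an input is the list of packets sent by the agents of $S$ at the multiples of $P$ below $n+K$. We claim that the transcript determines the input.

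Suppose that distinct inputs $\delta$ and $\bar\delta$ have the same transcript, and let $t$ be the first time at which they differ. Fix $j\in J$. Modify both inputs by setting to zero, from time $t$ on, the inputs of all $i\in I$ with $M_{ji}=0$. The information held by $j$ at time $t+K$ is a function of two kinds of data.
\begin{enumerate}
\item The packets of agents in $S$ that begin a chain reaching $j$ by time $t+K$. A modified entry cannot affect such a packet, since this would give a short walk through $S$ from an agent $i$ with $M_{ji}=0$ to $j$. These packets keep their values from the common transcript.
\item The inputs that can reach $j$ by time $t+K$ along a chain that avoids $S$, including the inputs of $j$ itself. Those from times before $t$ agree. If such an input belongs to $i\in I$ and to a time at least $t$, then a short walk from $i$ to $j$ avoids $S$. The hypothesis gives $M_{ji}=0$, so this input has been set to zero in both cases.
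\end{enumerate}
Agent $j$ thus produces the same output at time $t+K$ for both modified inputs. The correct outputs are $(M\delta_t)_j$ and $(M\bar\delta_t)_j$. Since $j$ was arbitrary, $M\delta_t=M\bar\delta_t$. Hence $\delta_t=\bar\delta_t$, which contradicts the choice of $t$.

The transcript is therefore a continuous injection of $[-1,1]^{n|I|}$ into a Euclidean space of dimension $q|S|\lceil(n+K)/P\rceil$. By invariance of domain,
\[
n|I|\leq q|S|\,\lceil(n+K)/P\rceil .
\]
Letting $n\to\infty$ proves the lemma. For the discrete version, we compare the $2^{bn|I|}$ inputs with the number of possible transcripts instead. \qed

\subsection{Proof of Theorem~\ref{thm:tw}}
For the upper bound, Lemmas~\ref{lem:pipeline} and~\ref{lem:correct} reduce the claim to bounding the load of Algorithm~\ref{alg:tw} by $6w^2(3k)^w$. We count an agent's own values and its relayed values separately.

\paragraph{Own values.}
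Agent $h$ computes $2|\mathcal A_h|$ values. For $i\in W_h$ and any $z$, we have $|d(i,z)-d(h,z)|\leq k$. Each coordinate of a profile therefore takes at most $2k+1$ values. If $|B_h\cup\{h\}|\leq w$, this gives $|\mathcal A_h|\leq(2k+1)^w$.

Otherwise $B_h\cup\{h\}$ has $w+1$ elements. Every $i\in W_h$ then has a $w$-element subset $B\subset B_h\cup\{h\}$ with
\[
d(i,z)=\min_{e\in B}\big(d(i,e)+d(e,z)\big)\qquad\text{for all }z\in B_h\cup\{h\}.
\]
If $i=h$, any $B$ containing $h$ works. If $i\in C_g$ for a child $g$ of $h$, then $B_g\subseteq B_h\cup\{h\}$, and any $B$ containing $B_g$ works by (E2). The profile is determined by $B$ and its coordinates in $B$. In all cases,
\begin{equation}\label{eq:own}
|\mathcal A_h|\leq(w+1)(2k+1)^w .
\end{equation}

\paragraph{Relayed values.}
Fix an agent $v$, and let $\mathcal T$ be the spanning tree formed by the chosen shortest paths from $v$. Call $(g,u)$ a \emph{route} if it has at least one channel and $v$ is interior to $\pi(g,u)$. The path $\pi(g,u)$ is then a subtree of $\mathcal T$ that contains $v$ and has at most $k$ edges.

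If $i\in W_g$ and $(g,u,p_g(i))$ is a channel, then a shortest path from $i$ to $g$ followed by $\pi(g,u)$ is a shortest path from $i$ to $u$. Together with Lemma~\ref{lem:channel}, this gives
\begin{equation}\label{eq:route}
\pi(g,u)\setminus\{u\}\subseteq C_g,\qquad d(i,y)=d(i,g)+d(g,y)\quad\text{for all }y\in\pi(g,u).
\end{equation}
In particular, $g$ is an ancestor of $v$ in the elimination tree.

Each $g$ begins at most $w$ routes. We can thus split the routes into $w$ families, each having distinct first vertices. Write one family as $(g_1,u_1),\dots,(g_n,u_n)$, ordered so that $g_{m'}$ is a proper ancestor of $g_m$ for $m<m'$. Put
\[
\pi_m=\pi(g_m,u_m),\qquad Z_m=B_{g_m}\setminus\{u_m\}.
\]
Then $|Z_m|\leq w-1$, and $Z_m\cap\pi_m=\emptyset$ by \eqref{eq:route}. For $m<m'$, the vertex $v$ lies in $C_{g_m}$, whereas both ends of $\pi_{m'}$ lie outside it. Following $\pi_{m'}$ from $v$ in the two directions, we meet two distinct vertices of $B_{g_m}$. At least one of them is in $Z_m$. Lemma~\ref{lem:setpair} therefore applies with $r=w-1$.

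We now count the channels $(g_m,u_m,a)$ of one route, writing $a=p_{g_m}(i)$ with $i\in W_{g_m}$. There are at most $k+1$ choices of $a_{g_m}$. By \eqref{eq:route}, this choice fixes $d(i,y)$ for every $y\in\pi_m$, including $a_{u_m}$. For $z\in Z_m$, let $y$ be the vertex of $\pi_m$ nearest to $z$ in $\mathcal T$. Then
\[
|a_z-d(i,y)|\leq d_{\mathcal T}(z,\pi_m),\qquad |a_z-d(g_m,z)|\leq k .
\]
So $a_z$ takes at most $2\omega_m(z)+1\leq3\omega_m(z)$ values. The family has at most
\[
(k+1)\,3^{w-1}\sum_{m=1}^n\ \prod_{z\in Z_m}\omega_m(z)\leq(k+1)\,3^{w-1}\,wk^{w-1}
\]
channels. There are $w$ families, and each channel costs $v$ two scalars. Together with \eqref{eq:own}, the load is at most
\[
2(w+1)(2k+1)^w+2w^2(k+1)(3k)^{w-1}\leq\Big(4w+\frac43w^2\Big)(3k)^w\leq6w^2(3k)^w .
\]

\paragraph{Lower bound.}
For $k\leq16$, a single edge suffices because $\mu\geq P$. Let $k>16$, and put $m=\lfloor k/4\rfloor\geq k/8$ and $L=\lfloor k/2\rfloor$. Take hubs $S=\{v_1,\dots,v_w\}$, and take two vertices $i_a,j_a$ for every $a\in\{1,\dots,m\}^w$. For each $l$, join $i_a$ to $v_l$ by a path of length $L+a_l$, and join $j_a$ to $v_l$ by a path of length $k+1-L-a_l$. These paths are internally disjoint and are all longer than $k/4$. Removing $v_2,\dots,v_w$ leaves a tree, so the treewidth is at most $w$.

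Let $I=\{i_a\}$ and $J=\{j_a\}$. Every walk from $I$ to $J$ meets $S$. A path from $i_a$ to $j_b$ uses an even number of the joining paths, and it is not short if it uses four or more. If it uses two, its length is $k+1+a_l-b_l$ for some $l$. Hence
\[
M_{ba}=1-\mathbf 1[a_l\geq b_l\text{ for all }l].
\]
In lexicographic order, the subtracted matrix is triangular with unit diagonal. Thus $\rank M\geq m^w-1\geq m^w/2$. Since $2w\leq2^w$, Lemma~\ref{lem:rank} gives $\mu(\G,k)\geq Pm^w/(2w)\geq P(k/16)^w$. \qed

\subsection{Proof of Theorem~\ref{thm:fvs}}
For the upper bound, apply Lemma~\ref{lem:tasks}(ii) to each vertex of a smallest feedback vertex set, and apply part (i) to the remaining forest. This gives $c(\G)+4\leq6\beta^f$. Since $s+1\leq D$, we have $\beta\leq3D/(s+1)$. The pair $(\mathcal N,\mathcal N)$ is a task, so Lemma~\ref{lem:pipeline} completes the argument.

For the lower bound, we construct $n$ pairs of agents such that the hubs must serve every combination of a sender and a receiver except the $n$ pairs themselves.

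\begin{lemma}\label{lem:construction}
Let $f,m,\lambda\geq1$ and $D\geq\lambda(10m+7)$ be integers. There are an integer $n\geq m^f/f$ and a graph $\G$ of diameter at most $D$ and feedback vertex number at most $f$ such that
\[
\mu(\G,k)\geq\frac{Pn}{f+1}\qquad\text{for }D\leq k<D+\lambda .
\]
\end{lemma}
\begin{proof}
The coordinate sums of the vectors $(a_1,\dots,a_f)\in\{1,\dots,m\}^f$ lie in the $f$ intervals $\{rm+1,\dots,rm+m\}$ with $0\leq r<f$. One interval accounts for $n\geq m^f/f$ vectors. We extend each of these by $a_0=rm-\sum_{l\geq1}a_l$. This gives a set $\mathcal V$ of $n$ vectors with equal coordinate sums, with $-m\leq a_0\leq-1$ and $1\leq a_l\leq m$ for $l\geq1$.

\emph{The base graph.} Put $L=2m+2$. The graph $H$ has hubs $S=\{v_0,\dots,v_f\}$. For each $a\in\mathcal V$, it has two \emph{terminals} $x_a,y_a$, a vertex $g_a$ adjacent to $v_0$, and the following internally disjoint paths, which we call \emph{segments}:
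\begin{itemize}
\item from $x_a$ to $g_a$ of length $L+a_0-1$, and from $y_a$ to $g_a$ of length $L-a_0-1$;
\item for $1\leq l\leq f$, from $x_a$ to $v_l$ of length $L+a_l$, and from $y_a$ to $v_l$ of length $L-a_l$.
\end{itemize}
Removing $v_1,\dots,v_f$ leaves a tree. Every segment has exactly one terminal as an end and has length between $m+1$ and $3m+2$. A path from a terminal to a hub uses an odd number of segments, and three segments together are longer than $L+m=3m+2$. It follows that
\begin{equation}\label{eq:hubs}
d_H(x_a,v_l)=L+a_l,\qquad d_H(y_a,v_l)=L-a_l\qquad(0\leq l\leq f).
\end{equation}
Passing through $v_0$ gives $d_H(x_a,x_b)\leq2L-2$, and passing through $v_1$ gives $d_H(y_a,y_b)\leq2L-2$. We also have $d_H(x_a,y_b)\leq2L-1$. For $a=b$, we pass through $g_a$. For $a\neq b$, the equal coordinate sums give an $l$ with $a_l<b_l$, and we pass through $v_l$.

\emph{The graph $\G$.} Choose integers $\tau\leq\tau'\leq\tau+1$ with $\tau+\tau'=D-\lambda(2L-1)$. The hypothesis on $D$ gives $\tau\geq\lambda(3m+2)$. Take the $\lambda$-subdivision of $H$. Attach to each $x_a$ a pendant path of length $\tau$ with end $i_a$, and to each $y_a$ a pendant path of length $\tau'$ with end $j_a$. The feedback vertex number remains at most $f$. Every vertex is within distance $\tau$ of some $x_a$ or within distance $\tau'$ of some $y_a$. The diameter is therefore at most
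\[
\max\{\tau+\tau'+\lambda(2L-1),\ 2\tau'+\lambda(2L-2)\}=D .
\]

\emph{The rank.} Let $D\leq k<D+\lambda$, $I=\{i_a\}$ and $J=\{j_a\}$. For $a\neq b$, there is a short walk from $i_a$ to $j_b$, and every walk between them meets $S$. By \eqref{eq:hubs}, a walk from $i_a$ to $j_a$ that meets $S$ has length at least $\tau+\tau'+2\lambda L=D+\lambda>k$. Lemma~\ref{lem:rank} thus applies, and $M$ has zeros on the diagonal and ones elsewhere. For $n\geq2$ it has rank $n$. For $n=1$ the claim follows from $\mu\geq P$.
\end{proof}

Now put $\lambda=s+1$. If $f=0$ or $D<17\lambda$, the lower bound of the theorem follows from $\mu\geq P$. Otherwise let $m=\lfloor D/(17\lambda)\rfloor$, so that $m\geq D/(34\lambda)$ and $\lambda(10m+7)\leq D$. Since $f(f+1)\leq3^f$, Lemma~\ref{lem:construction} gives
\[
\mu(\G,D+s)\geq\frac{Pm^f}{f(f+1)}\geq P\Big(\frac{D}{102\lambda}\Big)^f .
\]
This proves the theorem. \qed

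\subsection{Proof of Theorem~\ref{thm:dichotomy}}
(i) Fix $D$ and take $s=0$, so $\beta=D+2$. We claim that
\[
c(H)+4\leq4\beta^{\ell m}
\]
whenever Splitter can win the $(\ell,m,2D)$-splitter game on $H$. The claim holds for the empty graph, which covers $\ell=0$. For the inductive step, Lemma~\ref{lem:tasks}(iii) gives a vertex $u$ with $c(H)\leq c(H_u)$. Let Connector pick $u$. Splitter's answer deletes at most $m$ vertices from $H_u$ and leaves a graph $H'$ on which Splitter can win within $\ell-1$ rounds. By Lemma~\ref{lem:tasks}(ii), $c(H_u)+4\leq\beta^m(c(H')+4)$, which proves the claim.

Take $\ell$ and $m$ from Theorem~\ref{thm:splitter} with $r=2D$. By Lemma~\ref{lem:pipeline}, the assertion holds with $F(D)=4(D+2)^{\ell m}$.

(ii) There is a $\lambda$ such that $\mathcal C$ contains the $\lambda$-subdivision of every graph. Apply Lemma~\ref{lem:construction} with $m=2$ and $D=27\lambda$, and let $f$ grow. In its construction $L=6$ and $\tau=\tau'=8\lambda$. The resulting graph is thus a $\lambda$-subdivision, so it belongs to $\mathcal C$. It has $\lambda n(12f+27)$ edges, and hence $n\leq N\leq40\lambda fn$. Since $n\geq2^f/f$, the graphs are arbitrarily large and $f=O(\log N)$. Finally,
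\[
\mu(\G,D)\geq\frac{Pn}{f+1}\geq\frac{PN}{40\lambda f(f+1)} .
\]
As $P=K/(27\lambda)$, the right-hand side is at least $\varepsilon KN/\log^2N$ for a constant $\varepsilon>0$ that depends only on $\lambda$. \qed

\section{The Recursion for the Team Sum}\label{app:tasks}
In this part, we prove Lemma~\ref{lem:tasks}. A task with $X$ or $Y$ empty needs no communication, so we assume that both are nonempty.

We use one basic schedule. Suppose that all of $X$ is within distance $r$ of a vertex $v$, and that all of $Y$ is within distance $r'$ of it. On a breadth-first tree rooted at $v$, each agent at depth $e\in\{1,\dots,r\}$ broadcasts in round $r-e$ the sum over the members of $X$ in its subtree. The root knows the total in round $r$ and passes it down the tree. Every agent in $Y$ knows the total by round $r+r'$, and the load is at most two.

(i) The sets $X$ and $Y$ lie in one tree of the forest. Choose two vertices of $X$ at maximum distance $2\rho$, allowing them to coincide if $|X|=1$. Let $o$ be the midpoint of the path between them. For any vertex $z$ of the tree, one of these two vertices is at distance $d_H(z,o)+\rho$ from $z$. Hence $d_H(i,o)\leq\rho$ for $i\in X$, and $d_H(j,o)\leq D-\rho$ for $j\in Y$.

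If $o$ is a vertex, we use the basic schedule at $o$. Otherwise $o$ is the midpoint of an edge. Each end of this edge gathers the sum from its own side by round $\rho-\frac12$ and broadcasts it. Both ends know the total in round $\rho+\frac12$ and pass it down their own sides. It reaches $j\in Y$ by round $\rho+d_H(j,o)\leq D$. Each agent broadcasts at most two scalars.

(ii) Put $\lambda=s+1$. For $0\leq r\leq\beta-2$, let
\[
X_r=\{i\in X:\ r\lambda\leq d_H(i,v)<(r+1)\lambda\},\qquad
Y_r=\{j\in Y:\ d_H(v,j)\leq D-r\lambda\}.
\]
Let $X_{\beta-1}$ contain the rest of $X$, whose distances to $v$ exceed $D$, and let $Y_{\beta-1}=\emptyset$. For $r\leq\beta-2$, the basic schedule at $v$ solves $(X_r,Y_r)$ by round $(r+1)\lambda-1+D-r\lambda=D+s$.

For any $r$, any $i\in X_r$ and any $j\in Y\setminus Y_r$, we have $d_H(i,v)+d_H(v,j)>D$. A shortest path from $i$ to $j$ therefore avoids $v$. So $(X_r,Y\setminus Y_r)$ either has an empty side or is a task in $H-v$. We run all these schedules in parallel, and each agent of $Y$ adds the sums over $X_0,\dots,X_{\beta-1}$. This gives $c(H)\leq\beta(c(H-v)+2)$, and the stated inequality follows because $\beta\geq2$.

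(iii) Pick $u\in Y$. Every $i\in X$ is within distance $D$ of $u$. Every shortest path between a vertex of $X$ and a vertex of $Y$ therefore stays within distance $2D$ of $u$. Thus $(X,Y)$ is a task in $H_u$, and a schedule on $H_u$ is also a schedule on $H$. \qed

\end{document}
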